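# Uniform Consistency of the Gamma Kernel Estimator and the Poisson Smoothed Histogram with a Data-Driven Bandwidth, and the Exact Order of Its Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the gamma kernel estimator and the Poisson smoothed histogram of a bounded density $f$ on $[0,+\infty)$, with a bandwidth computed from the data. When $f$ is continuous, both estimators converge almost surely, uniformly on compact sets, and uniformly on the half-line if $f$ also vanishes at infinity. For every bounded density and every $n\ge4$, the expected uniform error on the half-line is at most an absolute constant times $(\log n/\log\log n)^{2/5}$ times that of the best deterministic bandwidth for that density. In the worst case over $f$, no estimator of any kind achieves a factor of smaller order. Over densities with $f(0)\ge\frac12\sup f$, the exact order is $(\log n)^{1/3}$. For a fixed continuous density which is $O(\sqrt x)$ at the origin, the factor stays bounded.

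*Key words and phrases*: Gamma kernel, smoothed histogram, uniform consistency, bandwidth selection, oracle inequality, strong converse inequality. *MSC 2020*: 62G07, 62G20.

## 1 Introduction

A symmetric kernel loses mass across the origin when the data are non-negative. The gamma kernel estimator of Chen (2000) and the smoothed histogram of Gawronski and Stadtmüller (1980) avoid this loss. Bouezmarni and Scaillet (2005) proved that both converge in probability, uniformly on compact sets, to any bounded continuous density. Their bandwidth $b$ is deterministic, with $b\to0$ and $nb^2\to\infty$. Their theorem gives no speed of convergence, and it does not cover a bandwidth computed from the sample.

The later uniform results known to us also use deterministic bandwidths. See Bouezmarni and Rombouts (2010) for dependent data, Shi and Song (2016) and Funke and Hirukawa (2025) for rates under smoothness assumptions, and Ouimet and Tolosana-Delgado (2022) for the simplex. Ouimet (2026) obtains minimax $L^p$ rates for the gamma kernel when the smoothness is known, and lists data-driven bandwidths as a direction for future work. Bertin and Klutchnikoff (2014) adapt beta kernels to Hölder classes under integrated losses.

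More is known for convolution kernels. Devroye and Lugosi (1996) match the best bandwidth in $L_1$, asymptotically and up to a constant. Giné and Nickl (2009) and Lepski (2013) adapt in the uniform norm with no loss in the rate.

We replace the bandwidth condition of Bouezmarni and Scaillet by an explicit rule, and we compare the resulting uniform error with the smallest risk that any deterministic bandwidth gives *at the same density*. The comparison is non-asymptotic, includes the origin and requires no smoothness. Its worst-case factor has exact order
$$(\log n/\log\log n)^{2/5}.$$
Thus bandwidth selection in the uniform norm has an unavoidable cost for these estimators, and the proof locates this cost at the boundary. We know of no earlier comparison of this kind for an asymmetric kernel.

Several of our tools are borrowed. Choosing the bandwidth by distance to a second estimator follows Devroye (1989). Our second estimator is a variant of the methods of Lepski (1990) and Goldenshluger and Nemirovski (1997). It rests on a standard relative deviation inequality (see Portier (2026) for a general version), and its error at low density levels resembles that in Patschkowski and Rohde (2016). Our bias estimate is a strong converse inequality, of the type proved for related operators by Ditzian and Ivanov (1993) and Totik (1994). We prove it by blow-up, as in Simon (1997), using a differentiation formula of the kind found in Adell and Lekuona (2000). The lower bounds use the mixture method (Ingster and Suslina (2003)) and the two-point argument of Lepski (1990) and Brown and Low (1996).

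Section 2 defines the estimators and the bandwidth. Section 3 contains the main theorem, and Section 4 shows that its logarithmic factors are optimal. Section 5 concludes. All proofs are in the appendix.

## 2 The two estimators and the data-driven bandwidth

Let $X_1,\dots,X_n$ be independent with distribution $F$ and bounded density $f$, defined at every point of $[0,+\infty)$. Let $F_n$ be their empirical measure and $X_{(n)}$ their maximum. We write $\|\cdot\|_I$ for the supremum norm on $I$, and $\|\cdot\|$ when $I=[0,+\infty)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

For $b>0$ put
$$\hat f_b(x)=\frac1n\sum_{i=1}^nK_b(x,X_i),\qquad K_b(x,t)=\frac1bK\Big(\frac xb,\frac tb\Big),\qquad f_b=E\hat f_b,$$
where $K$ is one of the following two kernels.

**Example 1 (Gamma kernel estimator).** $K(x,t)=t^xe^{-t}/\Gamma(x+1)$.

**Example 2 (Poisson smoothed histogram).** $K(x,t)=e^{-x}x^j/j!$ with $j=\lfloor t\rfloor$. The usual smoothing parameter is $k=1/b$, which need not be an integer here.

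Every result below holds for both. The uniform risk and its smallest value are
$$R_n(f,b)=E\|\hat f_b-f\|,\qquad R_n^*(f)=\inf_{b>0}R_n(f,b).$$

Let $n\ge4$, $\delta=15\log n/n$ and $J_s(x)=[x-s,x+s]\cap[0,+\infty)$. Confidence limits for the average of $f$ over $J_s(x)$ are
$$\underline f_s(x)=\frac{\big(\sqrt{F_n(J_s(x))}-\sqrt\delta\big)_+^2}{|J_s(x)|},\qquad
\overline f_s(x)=\frac{\big(\sqrt{F_n(J_s(x))}+\sqrt\delta\big)^2}{|J_s(x)|}.$$
We combine them into the pilot estimator
$$\tilde f(x)=\sup_{s>0}\,\min\Big\{\underline f_s(x),\ \inf_{0<s'\le s}\overline f_{s'}(x)\Big\}.$$
Let $I$ be a compact subset of $[0,+\infty)$ or the whole half-line. The data-driven bandwidth is any measurable $\hat b>0$ such that
$$\|\hat f_{\hat b}-\tilde f\|_I\le\inf_{b>0}\|\hat f_b-\tilde f\|_I+\frac1{nX_{(n)}}. \tag{1}$$
Since $b\mapsto\hat f_b$ is left-continuous in the supremum norm, it is enough to search among rational $b$.

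## 3 Uniform convergence with the data-driven bandwidth

Let $\mathcal D$ be the set of $g\in C^2[0,+\infty)$ such that $g$, $g'$ and $(1+x)g''$ are bounded. Set
$$[g]=\|g'\|+\|xg''\|,\qquad \omega(f,b)=\inf_{g\in\mathcal D}\big\{\|f-g\|+b[g]\big\}.$$
The width of the kernel at $x$ is of order $h_b(x)=\max(b,\sqrt{bx})$. For real $N>0$ put
$$\tau_N(f,b)=\sup_{x\ge0}\,\min\Big\{f(x),\sqrt{\frac{f(x)}{Nh_b(x)}}\Big\}.$$

In the four propositions below, $f$ is any bounded density and $b>0$. The first gives the exact order of the bias.

**Proposition 3.1** $\quad c\,\omega(f,b)\le\|f_b-f\|\le3\,\omega(f,b)$.

The next two bound the random error from above and the risk from below.

**Proposition 3.2** *If $nb\|f\|\ge1$ and $x_0\ge0$, then*
$$\Big(E\sup_{x\ge x_0}|\hat f_b(x)-f_b(x)|^4\Big)^{1/4}\le C\Big(\frac{\|f\|\,\{1+\log(1+x_0/b)\}}{n\sqrt{b(b+x_0)}}\Big)^{1/2}.$$

**Proposition 3.3** *(i) We have $R_n(f,b)\ge c\{\omega(f,b)+\tau_n(f,b)+\|f\|n^{-1/2}\}$.*

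*(ii) Let $H\ge1$, $x\ge H^2b$, $h=\sqrt{bx}$ and $a=f(x)$. Suppose that*
$$a/2\le f\le2a\quad\text{on }[x-Hh/8,\ x+Hh/8]. \tag{2}$$
*Then $R_n(f,b)\ge c\min\{a,\sqrt{a\log H/(nh)}\}$. Moreover, (2) holds whenever $a\ge16H^2\omega(f,b)$.*

The last proposition concerns the pilot. Put
$$\rho_n(f)=\inf_{b>0}\{\omega(f,b)+\tau_{n/\log n}(f,b)\}.$$

**Proposition 3.4** *For $n\ge4$, $\ E\|\tilde f-f\|\le C\rho_n(f)+C\|f\|n^{-2/3}$.*

These estimates lead to our main result.

**Theorem 3.1 (Uniform Consistency and Risk of $\hat f_{\hat b}$)**
*Let $f$ be a bounded density on $[0,+\infty)$ and let $\hat b$ satisfy (1).*

*(a) Suppose that $f$ is continuous and, if $I$ is the half-line, that $f$ vanishes at infinity. Then*
$$\sup_{x\in I}|\hat f_{\hat b}(x)-f(x)|\xrightarrow{a.s.}0\quad\text{as }n\to\infty.$$

*(b) For every $n\ge4$,*
$$E\|\hat f_{\hat b}-f\|_I\le C\Big(\frac{\log n}{\log\log n}\Big)^{2/5}R_n^*(f).$$

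*(c) If $f(0)>0$, then for every $n\ge4$,*
$$E\|\hat f_{\hat b}-f\|_I\le C\,\frac{\|f\|}{f(0)}\,(\log n)^{1/3}R_n^*(f).$$

*(d) If $f$ is continuous and $f(x)=O(\sqrt x)$ as $x\to0$, then $E\|\hat f_{\hat b}-f\|_I=O(R_n^*(f))$, with a constant depending on $f$.*

The benchmark $R_n^*(f)$ always refers to the whole half-line. The two sides of (b)–(d) therefore use the same norm when $I=[0,+\infty)$.

**Remark 1** Take $x_0=0$ in Proposition 3.2 and combine it with the convergence of the bias shown in the proof of (a). For the two estimators considered here, this recovers the deterministic theorem of Bouezmarni and Scaillet, with $nb\to\infty$ in place of $nb^2\to\infty$.

## 4 Optimality of the logarithmic factors

Let $\mathcal F$ be the class of infinitely differentiable densities on $[0,+\infty)$ with bounded support, and let $\mathcal F_+=\{f\in\mathcal F: f(0)\ge\|f\|/2\}$. The next theorem applies to all estimators, whether or not they are of kernel type. It uses only their error at the origin.

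**Theorem 4.1 (Lower Bounds)**
*There is an absolute $n_0$ such that, for $n\ge n_0$ and every estimator $\check f$,*
$$\sup_{f\in\mathcal F}\frac{E|\check f(0)-f(0)|}{R_n^*(f)}\ge c\Big(\frac{\log n}{\log\log n}\Big)^{2/5},\qquad
\sup_{f\in\mathcal F_+}\frac{E|\check f(0)-f(0)|}{R_n^*(f)}\ge c(\log n)^{1/3}.$$

Theorems 3.1 and 4.1 together give the following.

**Corollary 4.1** *The quantity*
$$\inf_{\check f}\,\sup_f\frac{E\|\check f-f\|}{R_n^*(f)}$$
*has exact order $(\log n/\log\log n)^{2/5}$ when $f$ ranges over all bounded densities. It has exact order $(\log n)^{1/3}$ when $f$ ranges over those with $f(0)\ge\|f\|/2$. The estimator $\hat f_{\hat b}$, with $I=[0,+\infty)$, attains both orders.*

## 5 Concluding remarks

A single bandwidth rule gives uniform strong consistency and, in the worst case, comes as close to the best bandwidth as any estimator can, up to a constant.

Our results have the following limits. The least favourable densities in Theorem 4.1 depend on $n$. The constants in the risk bounds are not explicit, although those in the rule are, and we have not studied the rule numerically. Finally, we do not treat the inverse Gaussian and reciprocal inverse Gaussian kernels also considered by Bouezmarni and Scaillet, which are not defined at the origin.

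## A Appendix

### A.1 Preliminaries

We drop $f$ from the notation $\omega,\tau_N,R_n,R_n^*,\rho_n$ when it is fixed. The function $\omega$ is non-decreasing, and
$$\omega(\lambda b)\le\lambda\omega(b),\qquad h_{\lambda b}\ge\sqrt\lambda\,h_b\qquad(\lambda\ge1). \tag{3}$$
Also $\omega(b)>0$, since otherwise $f$ would be constant.

Let $\xi_x$ have density $K(x,\cdot)$. Then $\xi_x$ is distributed as $\eta_x+V$, with independent terms. In Example 1, $\eta$ is a standard gamma process and $V$ is standard exponential. In Example 2, $\eta$ is a standard Poisson process and $V$ is uniform on $(0,1)$. With $\nu=EV\in\{1,1/2\}$,
$$E\xi_x=x+\nu,\qquad E(\xi_x-x)^2=x+EV^2\le x+2. \tag{4}$$

By Stirling's formula and Scheffé's theorem, the density of $(\xi_x-x)/\sqrt x$ converges in $L_1$ to the standard normal density $\varphi$ as $x\to\infty$. Stirling's formula also gives
$$\sup_tK(x,t)\le C(1+x)^{-1/2},\qquad \inf_{t\in W(x)}K(x,t)\ge c(1+x)^{-1/2}, \tag{5}$$
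where $W(x)=[1/2,1)$ for $x<1$ and $W(x)=[x-\sqrt x/2,\,x+\sqrt x/2]$ for $x\ge1$. Further,
$$\int|\partial_xK|\,dt\le C,\qquad\int|\partial_x^2K|\,dt\le\frac C{1+x},\qquad\int(\partial_xK)^2dt\le\frac C{(1+x)^{3/2}}. \tag{6}$$
To see (6), put $S=\partial_x\log K$, so that $\partial_xK=KS$ and $\partial_x^2K=K(S^2+\partial_xS)$. We have $\partial_xS\le0$ and $\int KS^2=-\int K\partial_xS$. This common value is $(\log\Gamma)''(x+1)\le2/(1+x)$ in Example 1, and $1/x$ in Example 2. With (5), this proves (6) except in Example 2 for $x<1$. There we use $\partial_xK(x,t)=K(x,t-1)-K(x,t)$, with $K(x,t)=0$ for $t<0$.

For $g\in\mathcal D$, $x>0$ and $y\ge0$, the Taylor remainder satisfies
$$\Big|\int_x^y(y-t)g''(t)\,dt\Big|\le\|tg''\|\Big(y\log\frac yx-y+x\Big)\le\|tg''\|\frac{(y-x)^2}x. \tag{7}$$

**Lemma A.1** *Let $\zeta\ge0$ satisfy $E(\zeta-x)^2\le3h_b(x)^2$ and, if $x\ge b$, also $|E\zeta-x|\le b$. Then $|Ef(\zeta)-f(x)|\le3\omega(b)$.*

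*Proof.* Let $g\in\mathcal D$. If $x<b$, then $|Eg(\zeta)-g(x)|\le\sqrt3\,b\|g'\|$. If $x\ge b$, then (7) gives $|Eg(\zeta)-g(x)|\le b\|g'\|+3b\|tg''\|$. Add $2\|f-g\|$ and take the infimum over $g$. ∎

The lemma applies to $\zeta=b\xi_{x/b}$, by (4). It also applies to the uniform distributions on $bW(x/b)$ and on $J_s(x)$ for $s\le h_b(x)$.

### A.2 Proofs of the results of Section 3

**Proof of Proposition 3.1**

The upper bound is Lemma A.1. For the lower bound we may take $b=1$, by scaling. Put $Tu(x)=Eu(\xi_x)$. By (6), $T$ maps bounded measurable functions into $\mathcal D$, and $\|(1+x)(Tu)''\|\le C\|u\|$. It suffices to show that
$$[Tf]\le C\|f-Tf\| \tag{8}$$
for every bounded measurable $f$, because we can then use $g=Tf$ in the definition of $\omega$.

Let $\mathcal Lg=\frac x2g''+\nu g'$. Integrating $(x^{2\nu}g')'=2x^{2\nu-1}\mathcal Lg$ gives $\|g'\|\le\|\mathcal Lg\|/\nu$, and hence $\|xg''\|\le4\|\mathcal Lg\|$. So if (8) fails, there are bounded functions $f_i$ such that $g_i=Tf_i$ and $u_i=f_i-g_i$ satisfy
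$$\|\mathcal Lg_i\|=1,\qquad\epsilon_i:=\|u_i\|\to0.$$
Put $q_i=g_i''$, so that $|q_i(t)|\le4/t$. Choose $x_i$ with $|\mathcal Lg_i(x_i)|\ge1/2$. By (4) and Taylor's formula,
$$\Delta_i(x):=(Tg_i-g_i-\mathcal Lg_i)(x)=E\int_x^{\xi_x}(\xi_x-t)q_i(t)\,dt-\frac x2q_i(x).$$
Since $g_i=Tg_i+Tu_i$, we have $|\Delta_i(x_i)|\ge1/2-\epsilon_i$. We shall contradict this.

*Step 1: an equation for $q_i$.* For $g\in C^1$ with bounded derivative,
$$(Tg)'(x)=Eg'(\xi_x+Y),$$
where $Y$ is independent of $\xi_x$. In Example 2, $Y$ is uniform on $(0,1)$, because the derivative equals $E\{g(\xi_x+1)-g(\xi_x)\}$. In Example 1, $Y$ is distributed as $U\eta_1$, with $U$ uniform and independent of $\eta$. Indeed, size-biasing gives
$$\varepsilon^{-1}E\{g(t+\eta_\varepsilon)-g(t)\}=Eg'(t+U\eta_{1+\varepsilon}),$$
and we let $\varepsilon\downarrow0$.

Applying the formula twice gives $(Tg)''=\Pi g''$ for $g\in\mathcal D$. Here $\Pi q(x)=Eq(\xi_x+Y_1+Y_2)$, where $Y_1,Y_2$ are independent copies of $Y$. Therefore
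$$q_i=\Pi q_i+r_i,\qquad\|(1+x)r_i\|\le C\epsilon_i. \tag{9}$$

*Step 2: $\|q_i\|\to0$.* Let $\phi(\theta)=\log(1+\theta)$ in Example 1 and $\phi(\theta)=1-e^{-\theta}$ in Example 2. Then $Ee^{-\theta\eta_x}=e^{-x\phi(\theta)}$ and $Ee^{-\theta Y}=\phi(\theta)/\theta$. Writing $e_\theta(t)=e^{-\theta t}$, we obtain
$$\Pi e_\theta\le(\phi(\theta)/\theta)^2e_{\phi(\theta)}.$$
Hence $\Pi^Ne_\theta\le(\phi_N(\theta)/\theta)^2$, where $\phi_N$ is the $N$th iterate of $\phi$. Iterate (9) and use $1/t=\int_0^\infty e_\theta(t)\,d\theta$ to get
$$\|q_i\|\le4\int_0^\infty\Big(\frac{\phi_N(\theta)}\theta\Big)^2d\theta+CN\epsilon_i.$$
The integral is finite for $N=1$, and $\phi_N\downarrow0$ pointwise. Letting first $i$ and then $N$ tend to infinity proves the claim.

By (4), $|\Delta_i(x)|\le(1+x)\|q_i\|$. It follows that $x_i\to\infty$.

*Step 3: rescaling at $x_i$.* Put $Q_i(z)=x_iq_i(x_i+z\sqrt{x_i})$. The functions $Q_i(z)\mathbf 1\{z\ge-\sqrt{x_i}/2\}$ are bounded by 8. Along a subsequence they converge weak-$*$ in $L_\infty(\mathbb R)$ to some $Q$.

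Fix $z$, evaluate (9) at $y_i=x_i+z\sqrt{x_i}$, and multiply by $x_i$. The term $x_ir_i(y_i)$ tends to zero. Let $\zeta_i=\xi_{y_i}+Y_1+Y_2$. By Chebyshev's inequality, the event $\{\zeta_i<x_i/2\}$ has probability $O(1/x_i)$, so its contribution is $O(\|q_i\|)\to0$. The density of $(\zeta_i-x_i)/\sqrt{x_i}$ converges in $L_1$ to $\varphi(\cdot-z)$. Hence $Q_i(z)\to(\varphi*Q)(z)$ for every $z$.

Bounded convergence now gives $Q=\varphi*Q$ almost everywhere. Thus $Q=\varphi^{*N}*Q$, whose derivative is $O(N^{-1/2})$ uniformly. So $Q$ is a constant $\kappa$, and $Q_i\to\kappa$ pointwise and locally boundedly.

Finally, with $Z_i=(\xi_{x_i}-x_i)/\sqrt{x_i}$,
$$\Delta_i(x_i)=E\int_0^{Z_i}(Z_i-z)Q_i(z)\,dz-\frac{Q_i(0)}2.$$
By (7), the inner integral is at most $4Z_i^2$ in absolute value. The variables $Z_i^2$ are uniformly integrable, because $Z_i$ is asymptotically standard normal and $EZ_i^2\to1$. Hence $\Delta_i(x_i)\to\kappa/2-\kappa/2=0$, which is the required contradiction. ∎

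**Proof of Proposition 3.2**

Divide the observations by $b$. The bandwidth becomes 1 and the density is bounded by $\beta=b\|f\|\ge1/n$. Let $Z$ be the centred estimator in these units. Put $y=x_0/b$ and $p=4+\log(1+y)$.

By (5), the summands of $Z(x)$ are bounded by $m=C(1+x)^{-1/2}$ and have variance at most $\beta m$. The moment form of Bernstein's inequality (Boucheron, Lugosi and Massart (2013), Chapter 2) gives
$$(E|Z(x)|^q)^{1/q}\le C\big(\sqrt{q\beta m/n}+qm/n\big),\qquad q\ge2.$$
For $x\ge y$ we have $pm\le C$. So for $q=2p-2$ the right-hand side is at most $C\sqrt{p\beta/n}\,(1+x)^{-1/4}$. By (6), $EZ'(x)^2\le C\beta n^{-1}(1+x)^{-3/2}$.

Since $Z$ vanishes at infinity, the Cauchy–Schwarz inequality yields
$$E\sup_{x\ge y}|Z(x)|^p\le p\int_y^\infty E\big(|Z|^{p-1}|Z'|\big)\,dx\le\frac{4p}{p-2}\Big(C\sqrt{\frac{p\beta}n}\Big)^p(1+y)^{-(p-2)/4}.$$
Take $p$th roots, note that $p\ge4$ and $(1+y)^{1/(2p)}\le e^{1/2}$, and return to the original units. ∎

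**Proof of Proposition 3.3**

Write $r=R_n(b)$. Jensen's inequality and Proposition 3.1 give $r\ge\|f_b-f\|\ge c\,\omega(b)$. Hence also $E\|\hat f_b-f_b\|\le2r$.

(i) Fix $x$, and put $a=f(x)$ and $h=h_b(x)$. It is enough to prove
$$r\ge c\min\{a,\sqrt{a/(nh)}\}\qquad\text{and}\qquad r\ge ca/\sqrt n. \tag{10}$$
Let $H_0\ge2$ be an absolute constant, chosen below. If $a\le6H_0^2\omega(b)$, then $r\ge ca$ and (10) holds. Suppose therefore that $a>6H_0^2\omega(b)$.

By (3) and Lemma A.1 with bandwidth $H_0^2b$, the average of $f$ over $J_{H_0h}(x)$ is at least $a/2$. Since $f$ has total mass one, $ah\le2/H_0$.

Lemma A.1 also shows that $f_b(x)\le2a$ and that the average of $f$ over $bW(x/b)$ is at least $a/2$. This interval has length at least $h/2$. By (5), $EK_b(x,X_1)^2\ge c_1a/h$, with $c_1$ independent of $H_0$. Choosing $H_0\ge16/c_1$, we get
$$v:=\operatorname{Var}\hat f_b(x)\ge\frac1n\Big(\frac{c_1a}h-4a^2\Big)\ge\frac{c_1a}{2nh}.$$

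The variable $Z=\hat f_b(x)-f_b(x)$ is a mean of centred terms bounded by $m=C/h$, so $EZ^4\le3v^2+vm^2/n^2$. By Hölder's inequality,
$$2r\ge E|Z|\ge\frac{v^{3/2}}{(EZ^4)^{1/2}}\ge\frac12\min\Big\{\sqrt v,\frac{nv}m\Big\}.$$
This gives the first bound in (10). The second follows because $ah\le1$.

(ii) We first verify the last assertion. Let $a\ge16H^2\omega(b)$, and take $g\in\mathcal D$ with $\|f-g\|+b[g]\le2\omega(b)$. Note that $Hh\le x$. By (7), for $|t-x|\le Hh$,
$$|f(t)-a-g'(x)(t-x)|\le2\|f-g\|+H^2b[g]\le4H^2\omega(b)\le a/4.$$
Since $f(x\pm Hh)\ge0$, we get $|g'(x)|Hh\le5a/4$. Thus $|f-a|\le13a/32$ on the interval in (2), which proves (2).

Now assume (2), and put $v_0=a/(nh)$. By (10), we may suppose that $H\ge64^2$. Let $D\ge16$ be a large absolute constant. The conclusion is immediate if $r/a$ exceeds a small absolute constant. We may therefore suppose that $Dr\le a/2$ and, by (10), that $v_0\le Cr^2$, with $C$ independent of $D$.

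Let $M=\lfloor H/64\rfloor$. Choose $x_1,\dots,x_M$ so that the intervals $(x_j-4h,x_j+12h]$ are disjoint and lie in the interval of (2). Put
$$\psi_j=\mathbf 1_{(x_j-4h,\,x_j+4h]}-\mathbf 1_{(x_j+4h,\,x_j+12h]}.$$
Then $f+Dr\psi_j$ is a density. Let $P_j$ be the corresponding law of the sample.

By (4), $K_b(x_j,\cdot)$ has second moment at most $4h^2$ about $x_j$. Chebyshev's inequality gives $\int K_b(x_j,t)\psi_j(t)\,dt\ge1/2$. Under $P_j$, the variable $\hat f_b(x_j)-f(x_j)$ therefore has mean at least $Dr/2-r$. By (5), its variance is at most
$$\frac{C(2a+r+Dr)}{nh}\le Cv_0\le Cr^2,$$
with $C$ independent of $D$.

For $D$ large enough, the event $\{\|\hat f_b-f\|>Dr/4\}$ thus has probability at least $3/4$ under every $P_j$. By Markov's inequality it has probability at most $1/4$ under the true law $P$. The total variation distance between $P$ and $\bar P=M^{-1}\sum_jP_j$ is then at least $1/2$, so $\chi^2(\bar P,P)\ge1$.

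On the other hand, the $\psi_j$ integrate to zero and have disjoint supports, so
$$\chi^2(\bar P,P)=\frac1{M^2}\sum_j\Big\{\Big(1+D^2r^2\!\int\frac{\psi_j^2}f\Big)^n-1\Big\}\le\frac1M\exp\Big(\frac{32D^2r^2}{v_0}\Big).$$
Hence $r^2\ge c\,v_0\log M\ge c\,v_0\log H$. ∎

**Proof of Proposition 3.4**

*Step 1: a good event.* Let $\Omega_n$ be the event that $|\sqrt{F_n(J)}-\sqrt{F(J)}|\le\sqrt\delta$ for all intervals $J$. A binomial proportion $\hat p$ with mean $p$ satisfies
$$P(|\sqrt{\hat p}-\sqrt p|\ge t)\le2e^{-nt^2}$$
(Okamoto (1958)). Apply this, with $t^2=6\log n/n$, to the uniform variables $F(X_i)$ and to the intervals with endpoints in $\{0,1/n,\dots,1\}$. There are at most $n^2$ such intervals.

Every subinterval of $[0,1]$ lies between two of them, the inner one possibly empty, whose lengths differ from its own by at most $2/n$. Since $t+\sqrt{2/n}\le\sqrt\delta$, we get $P(\Omega_n^c)\le2n^{-4}$.

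Fix $x$, and let $A_s$ be the average of $f$ over $J_s(x)$. On $\Omega_n$, since $|J_s(x)|\ge s$,
$$\big(\sqrt{A_s}-2\sqrt{\delta/s}\big)_+^2\le\underline f_s(x)\le A_s\le\overline f_s(x)\le\big(\sqrt{A_s}+2\sqrt{\delta/s}\big)^2. \tag{11}$$
Consequently, for every $s>0$,
$$\min\Big\{\underline f_s(x),\inf_{s'\le s}A_{s'}\Big\}\le\tilde f(x)\le\max\Big\{\overline f_s(x),\sup_{s'\le s}A_{s'}\Big\}. \tag{12}$$
For the upper bound, split the supremum defining $\tilde f$ at $s$.

*Step 2: the error on $\Omega_n$.* Fix $b$, and put $r=3\omega(b)+\tau_{1/\delta}(b)$ and $h=h_b(x)$. By Lemma A.1, $|A_s-f(x)|\le3\omega(b)$ for $s\le h$. The map $y\mapsto\min\{y,\sqrt{\delta y/h}\}$ is 1-Lipschitz, so
$$\min\{A_h,\sqrt{\delta A_h/h}\}\le r. \tag{13}$$
By (11), $\underline f_h(x)\ge A_h-4r$. Then (12) gives $\tilde f(x)\ge f(x)-5r$.

For the upper bound, suppose first that $\delta/h\le4r$. Then (13) implies $\sqrt{\delta A_h/h}\le4r$. By (11) and (12), $\tilde f(x)\le f(x)+33r$.

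Suppose next that $s:=\delta/(4r)>h$. For $t\in J_s(x)$ we have $h_b(t)^2\le h^2+bs\le2s^2$, so $\delta/h_b(t)>r$. If $f(t)>r$ at such a point, then $\tau_{1/\delta}(b)>r$, which is impossible. Hence $f\le r$ on $J_s(x)$. Using this $s$ in (11) and (12) gives $\tilde f(x)\le25r$.

Since $\tau_{1/\delta}\le\sqrt{15}\,\tau_{n/\log n}$ and $b$ was arbitrary, $\|\tilde f-f\|\le C\rho_n$ on $\Omega_n$.

*Step 3: the error on $\Omega_n^c$.* Let $G$ be the smallest range of four of the variables $F(X_i)$. Then $P(G\le y)\le\binom n44y^3\le n^4y^3$, so $EG^{-2}\le3n^{8/3}$.

If $\underline f_s(x)>0$, then $J_s(x)$ contains more than $n\delta\ge4$ observations. In that case
$$\underline f_s(x)\le\frac1{|J_s(x)|}\le\frac{\|f\|}{F(J_s(x))}\le\frac{\|f\|}G.$$
Thus $\|\tilde f-f\|\le\|f\|/G$ always. By the Cauchy–Schwarz inequality, $\Omega_n^c$ contributes at most $C\|f\|n^{-2/3}$ to the expectation. ∎

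**Proof of Theorem 3.1**

By (1) and the triangle inequality, for every $b>0$,
$$\|\hat f_{\hat b}-f\|_I\le\|\hat f_b-f\|_I+2\|\tilde f-f\|_I+\frac1{nX_{(n)}}. \tag{14}$$

(a) We have $\|f_b-f\|_I\to0$ as $b\to0$. For compact $I$, this follows from continuity, (4) and Chebyshev's inequality. For the half-line, $f$ is a uniform limit of functions in $\mathcal D$, so $\omega(b)\to0$.

Take $b=n^{-1/3}$. Proposition 3.2 gives $E\|\hat f_b-f_b\|^4=O(n^{-4/3})$, which is summable. So the first term of (14) tends to zero almost surely.

Almost surely, $\Omega_n$ holds for all large $n$. The density is uniformly continuous on a neighbourhood of $I$. Hence (11) and (12), with $s=n^{-1/2}$, give $\|\tilde f-f\|_I\to0$. The last term of (14) is at most $1/(nX_1)\to0$.

For the remaining parts, note that $1/X_{(n)}\le\|f\|/F(X_{(n)})$, and the right-hand side has mean at most $2\|f\|$. Take expectations in (14) and use Propositions 3.3(i) and 3.4. This gives
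$$E\|\hat f_{\hat b}-f\|_I\le C(R_n^*+\rho_n).$$
It remains to compare $\rho_n$ with $R_n(b)$ for an arbitrary $b>0$. Put $\ell=\log n$. By (3), for every $\lambda\ge1$,
$$\rho_n\le\lambda\omega(b)+\tau_{n/\ell}(\lambda b)\le C\lambda R_n(b)+\tau_{n/\ell}(\lambda b). \tag{15}$$

(b) Take $\lambda=(\ell/\log\ell)^{2/5}$ and $H=\lambda^{1/4}$. Since $\lambda\ge\ell^{1/5}$, we have $\log H\ge(\log\ell)/20$. By (15), it suffices to show that, for every $x$,
$$t(x):=\min\Big\{f(x),\sqrt{\frac{\ell f(x)}{nh_{\lambda b}(x)}}\Big\}\le C\lambda R_n(b).$$

If $f(x)<16H^2\omega(b)$, this is immediate.

If $x<H^2b$, then $h_{\lambda b}(x)\ge\lambda b\ge\lambda^{3/4}h_b(x)$. Hence
$$t(x)\le\max\{1,\ell^{1/2}\lambda^{-3/8}\}\,\tau_n(b)\le C\lambda R_n(b),$$
because $\lambda^{11/8}=(\ell/\log\ell)^{11/20}\ge c\,\ell^{1/2}$.

In the remaining case Proposition 3.3(ii) applies. Together with (3), it gives
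$$t(x)\le C\max\{1,(\ell/\log\ell)^{1/2}\lambda^{-1/4}\}\,R_n(b)=C\lambda R_n(b).$$

(c) Take $\lambda=\ell^{1/3}$. Since $h_{\lambda b}\ge\lambda b$ and $h_b(0)=b$,
$$\tau_{n/\ell}(\lambda b)\le\min\Big\{\|f\|,\lambda\sqrt{\frac{\|f\|}{nb}}\Big\}\le\lambda\frac{\|f\|}{f(0)}\,\tau_n(b).$$
Conclude by (15) and Proposition 3.3(i).

(d) In this part constants may depend on $f$, and $n$ is large. We have $f(x)\le C\sqrt x$ everywhere, so
$$\tau_{n/\ell}(b)\le C\min\Big\{1,\sqrt{\ell/(n\sqrt b)}\Big\}. \tag{16}$$
Fix $x>0$ with $f(x)>0$. By continuity, the assumptions of Proposition 3.3(ii) hold with $H=\eta/\sqrt b$, for a small fixed $\eta>0$ and all $b\le\eta^2$.

If $b\le n^{-1/4}$, then $\log H\ge c\ell$. The right-hand side of (16) is therefore at most $CR_n(b)$, and (15) with $\lambda=1$ gives $\rho_n\le CR_n(b)$.

If $b>n^{-1/4}$, use (16) at $n^{-1/4}$. By (3), $\omega(n^{-1/4})\ge n^{-1/4}\omega(1)$. Hence
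$$\rho_n\le\omega(n^{-1/4})+C\ell^{1/2}n^{-7/16}\le C\omega(n^{-1/4})\le C\omega(b)\le CR_n(b).\qquad∎$$

### A.3 Proof of the theorem of Section 4

**Proof of Theorem 4.1**

Fix $f_*\in\mathcal F$ with $\|f_*\|=1$ and $f_*=1$ on $[0,1/2]$. Then $f_*\in\mathcal F_+$. Propositions 3.1 and 3.2, with $b=n^{-1/3}$, give $R_n^*(f_*)\le Cn^{-1/3}$.

Let $\ell=\log n$. If the ratio in the theorem exceeds $\ell$ at $f_*$, both claims hold. We may therefore assume, by Markov's inequality, that
$$P_{f_*}\{\check f(0)<0.8\}\le C\ell n^{-1/3}. \tag{17}$$

Fix a smooth function $\chi$ with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,+\infty)$. Put $w=\ell/(20n)$. For $\alpha\in\{0,1/2\}$ define
$$p_\alpha(x)=z_\alpha^{-1}f_*(x)\{\alpha+(1-\alpha)\chi(x/w)\},$$
where $z_\alpha\in[1-2w,1]$ is the normalising constant. For large $n$,
$$p_0\in\mathcal F,\qquad p_{1/2}\in\mathcal F_+,\qquad1\le\|p_\alpha\|\le1.2,\qquad p_\alpha(0)\le0.6,\qquad[p_\alpha]\le C/w.$$

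The likelihood ratio of the sample under $p_\alpha$ against $f_*$ is at most $z_\alpha^{-n}\le e^{4nw}=n^{1/5}$. By (17), $P_{p_\alpha}\{\check f(0)<0.8\}\le C\ell n^{-2/15}\le1/2$ for large $n$. Therefore
$$E_{p_\alpha}|\check f(0)-p_\alpha(0)|\ge0.1. \tag{18}$$

We now bound $R_n^*(p_\alpha)$ by using $b=\varepsilon w$, where $\varepsilon\to0$ and $\ell\varepsilon\to\infty$. The bias is at most $3b[p_\alpha]\le C\varepsilon$. Proposition 3.2 applies because $nb\to\infty$.

For $\alpha=1/2$, take $\varepsilon=\ell^{-1/3}$ and $x_0=0$. Then
$$R_n^*(p_{1/2})\le C\varepsilon+C(\ell\varepsilon)^{-1/2}\le C\ell^{-1/3}.$$
With (18), this proves the second claim.

For $\alpha=0$, take $\varepsilon=(\log\ell/\ell)^{2/5}$. All observations are now at least $w$. The function $x\mapsto K(x,t)$ is non-decreasing on $[0,t-1]$. Indeed, its logarithmic derivative is $\log t-(\log\Gamma)'(x+1)\ge\log\{t/(x+1)\}$ in Example 1, and $\lfloor t\rfloor/x-1$ in Example 2.

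Thus $\hat f_b$ is non-decreasing on $[0,w/2]$, where $p_0$ vanishes. The uniform error therefore equals the supremum of the error over $x\ge w/2$. Proposition 3.2 with $x_0=w/2$ gives
$$R_n^*(p_0)\le C\varepsilon+C\Big(\frac{\log(1/\varepsilon)}{\ell\sqrt\varepsilon}\Big)^{1/2}\le C\Big(\frac{\log\ell}\ell\Big)^{2/5}.$$
With (18), this proves the first claim. ∎
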